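# Uncomputability and Approximation of Optimal Dimension Reduction for Classifying Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best error exponent in classifying $M$ Gaussian graphs when $t$ samples must be linearly reduced to $N_Ot$ numbers. For two graphs it is given by a formula in their generalized eigenvalues. We show that for three graphs it has no computable description. There is a constant $\gamma>0$ such that no algorithm approximates it within a factor $1+\gamma$, even for three normalized Gaussian trees with bounded degrees and weights from a fixed finite set. When $M$ is unrestricted, no algorithm achieves any constant factor, even for graphs without edges and $N_O=1$. In the other direction, if the covariance matrices are within a factor $\kappa$ of a common matrix, a semidefinite program yields a reduction that is optimal within a factor $2\kappa^2$, whatever the number of hypotheses and the dimensions.

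## I. Introduction

A Gaussian graphical model uses a graph to record which variables are conditionally independent. Trees are the simplest connected models, and most inference tasks on them are easy. This paper concerns a natural design problem for three Gaussian trees that no algorithm can solve.

The problem comes from classification. One of $M$ known Gaussian distributions generates $t$ independent samples, and we must identify it. The least average error probability decays exponentially in $t$, and its exponent is the smallest pairwise Chernoff information [1]. When observations are costly, the classifier sees only $N_O$ linear measurements per sample. They should be chosen to keep the exponent as large as possible.

Li, Wei, Wang and Yuan posed this max-min problem for $M$ hypotheses in [2, eq. (7)], with one matrix applied to every sample. In [3] they solved it for $M=2$: diagonalize both covariance matrices and keep coordinates with extreme generalized eigenvalues. Two-class results for other divergences appear in [4], [5]. For more classes there are eigenvector heuristics [6] and results on special families, such as anomaly detection with time-varying measurements [7].

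To find the fundamental limit, we let the reduction act on a whole block of samples, as is usual in information theory. For two hypotheses this changes nothing, and the method of [3] remains optimal. The question is what replaces generalized eigenvalues when there are more hypotheses. We show that nothing computable does.

Uncomputability is known for channels with memory [8], and undecidability for network coding [9]. The closest work is the recent preprint [10], which derives the uncomputability of Gaussian network capacity from nonlocal games. We share its starting point, the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [11], [12], and the strategy of first bounding the number of answers and the influence of each question. Our problem, however, has no network in which to place the constraints of a game. A single encoder sees all the data, and three hypotheses supply only three pairwise objectives.

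Our results are summarized in the table. The spread $\kappa>1$, defined in Section II, measures how far apart the covariance matrices are. To our knowledge, these are the first impossibility results for this problem, and $2\kappa^2$ is the first approximation guarantee independent of $M$ and of the dimensions.

| Hypotheses | Factor achieved by an algorithm | Factor achieved by no algorithm |
|---|---|---|
| $M=2$ | $1$ | none |
| $M=3$ | $3$ | $1+\gamma$, even for trees |
| any $M$, spread at most $\kappa$ | $2\kappa^2$ | $1+\gamma$ |
| any $M$, any spread | $\binom M2$ | every constant |

Section II sets up the model, and Section III gives the algorithms. Section IV treats three Gaussian trees, and Section V treats arbitrarily many hypotheses. Section VI concludes. The proofs are in the appendices.

## II. System Model

The hypotheses are $\mathcal N(0,\Sigma_i)$, $1\le i\le M$, with positive priors and positive definite $N\times N$ covariance matrices. In a *normalized Gaussian tree*, every variance is $1$, every edge has a weight in $(-1,1)$, and the covariance of two nodes is the product of the weights on the path between them.

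The Chernoff information of two centered Gaussian distributions is $CI(S_1\|S_2)=\max_{0\le\lambda\le1}c(\lambda)$, where

$$c(\lambda)=\frac12\ln\frac{\det((1-\lambda)S_1+\lambda S_2)}{(\det S_1)^{1-\lambda}(\det S_2)^{\lambda}}=\sum_l\varphi_\lambda(\nu_l). \tag{1}$$

Here the generalized eigenvalues $\nu_l$ are the eigenvalues of $S_1S_2^{-1}$, and

$$\varphi_\lambda(\nu)=\tfrac12\ln(\lambda+(1-\lambda)\nu)-\tfrac12(1-\lambda)\ln\nu .$$

A block of $t$ samples has covariance $\Sigma_i\otimes I_t$. Fix an integer $1\le N_O\le N$. A *reduction* is a matrix $A$ with $Nt$ columns and at most $N_Ot$ rows, chosen before the data are seen. Only its row space matters, so we may take its rows orthonormal and describe it by the projection $P=A^TA$. Define

$$E_t=\frac1t\max_A\min_{i<j}CI\big(A(\Sigma_i\otimes I_t)A^T\,\big\|\,A(\Sigma_j\otimes I_t)A^T\big),\qquad E=\sup_tE_t .$$

The problem in [2], [3] is to find $E_1$. The operational limit is $E$.

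**Proposition 1.** *(a) Let $P_e(t)$ be the least average error probability over all reductions of $t$ samples and all classifiers. Then $-\frac1t\ln P_e(t)\to E$.*

*(b) If $0<a\le b$ and $aI\preceq S_1,S_2\preceq bI$, then*

$$\frac{\|S_1-S_2\|_F^2}{16b^2}\le CI(S_1\|S_2)\le\frac{\|S_1-S_2\|_F^2}{16a^2}. \tag{2}$$

The standard proof is in Appendix A.

The hypotheses have *spread* at most $\kappa$ if $\Sigma_0\preceq\Sigma_i\preceq\kappa\Sigma_0$ for all $i$ and some given $\Sigma_0\succ0$. An algorithm receives rational covariance matrices and $N_O$. It *achieves factor $C$* if it computes, to any requested accuracy, a number $F$ with $F\le E\le CF$. Its running time is unrestricted.

We identify a matrix $H$ on $\mathbb R^n$ with $H\otimes I_t$. For matrices on $\mathbb R^n\otimes\mathbb R^t$ we write

$$\tau(Y)=\operatorname{tr}(Y)/t,\qquad \langle Y,Y'\rangle=\tau(Y^TY'),\qquad |Y|^2=\langle Y,Y\rangle .$$

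Thus $|I|^2=n$. The operator norm is $\|Y\|$, and $\#S$ is the size of a set $S$. We also write $[Y,Y']=YY'-Y'Y$ and $\{Y,Y'\}=YY'+Y'Y$.

## III. Generalized Eigenvalues and Approximate Dimension Reduction

### A. Reduction for one pair at a time

The interlacing argument of [3] applies to blocks as well.

**Proposition 2.** *If $M=2$, then $E=E_1$. This value is the maximum over $\lambda$ of the sum of the $N_O$ largest numbers $\varphi_\lambda(\nu_l)$. For general $M$, let $U$ be the smallest such value over all pairs. Then $U/\binom M2\le E\le U$.*

The proof is in Appendix B.

### B. Reduction for all pairs at once

For bounded spread, the loss need not grow with $M$. Change coordinates so that $\Sigma_0=I$. For symmetric $H$ and $X\succeq0$, put

$$q_H(X)=\sum_{a,b}\frac{2x_ax_b}{x_a+x_b}H_{ab}^2 .$$

Here $x_a$ are the eigenvalues of $X$, the entries of $H$ are taken in an orthonormal eigenbasis of $X$, and $0/0=0$. Define

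$$Q=\max\Big\{\min_{i<j}q_{\Sigma_i-\Sigma_j}(X):\ 0\preceq X\preceq I,\ \operatorname{tr}X\le N_O\Big\}. \tag{3}$$

**Proposition 3.** *Problem (3) is a semidefinite program of size polynomial in $M$ and $N$. If the spread is at most $\kappa$, then*

$$\frac{Q}{32\kappa^2}\le E\le\frac Q{16}.$$

*The following reduction achieves at least the lower bound as $t\to\infty$. Take an optimal $X$, and project the $l$-th sample onto the eigenvectors of $X$ whose eigenvalues are at least $l/t$.*

The proof is in Appendix C. It combines the splitting of a matrix into row and column parts, as in Pisier [13], with threshold rounding, as in Charikar's densest subgraph algorithm [14]. In particular, when the hypotheses are close together, mixing different samples gains at most a factor of about $2$.

## IV. Uncomputability for Three Gaussian Trees

### A. Games and matrix strategies

A *game* has finite sets of questions and answers, a rational distribution on pairs of questions $(x,y)$, and a rule that accepts or rejects the answers $(a,b)$ to them.

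A *matrix strategy* assigns to each question $x$ real positive semidefinite $t\times t$ matrices $m_{xa}$ with $\sum_am_{xa}=I$, for some common $t$. It answers $(a,b)$ with probability $\tau(m_{xa}m_{yb})$. It is *projective* if all $m_{xa}$ are projections, and *perfect* if it is always accepted.

In a *projection game*, the questions $x$ and $y$ come from disjoint sets. The answers are accepted exactly when $b=\pi_{xy}(a)$, where $\pi_{xy}$ is a partial function.

We use two known results.

**Fact 1** ([11], [12, Theorem 6.10]; see also [15, Section 1 and Theorem 2.2]). *There are constants $k$ and $s_0<1$, and an algorithm that maps each Turing machine to a game with $k$ answers, with the following property. If the machine halts, the game has a perfect projective matrix strategy. Otherwise every matrix strategy is accepted with probability at most $s_0$.*

**Fact 2** (from the preceding games and parallel repetition [16, Theorem 1.1]; see [17, Section 2.5]). *For every $\delta>0$, the same holds with projection games and $s_0=\delta$, where $k$ depends on $\delta$.*

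The cited papers bound all entangled strategies, which include matrix strategies. Their perfect strategies use complex projections, which become real when $\mathbb C^t$ is identified with $\mathbb R^{2t}$.

### B. Main result

**Proposition 4.** *There are absolute constants $\gamma>0$ and $\Delta$ such that the following holds for every $\kappa>1$. There are a finite set $\mathcal W$ of nonzero rationals and an algorithm that maps each Turing machine to*

- *three normalized Gaussian trees on the same nodes, with degrees at most $\Delta$, weights in $\mathcal W$ and spread at most $\kappa$, and*
- *an integer $N_O$ and a rational $e>0$.*

*If the machine halts, then $E\ge e$. Otherwise $E\le(1-\gamma)e$. Hence no algorithm achieves factor $1+\gamma$.*

The proof is in Appendix D. Its outline is as follows. For weak edges, (2) shows that each pair of trees contributes approximately a quantity $|PHP|^2$. This quantity is a linear function of $P$ minus half the squared norm of the commutator $[H,P]$. The $t\times t$ blocks of $P$ need not commute, so they can carry a matrix strategy.

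We first express a game through six commutators and one anticommutator, using an expander to keep the relative gap constant. We then merge all seven into a single commutator. One pair of trees realizes it. The third tree forces the reduction to keep certain auxiliary nodes, and these supply the linear term that we need.

## V. Uncomputability of Constant-Factor Approximations

Propositions 2 and 3 give a constant factor when either $M$ or the spread is bounded. Without both bounds, no constant factor is possible.

**Proposition 5.** *For every $C>1$ there is an algorithm that maps each Turing machine to a finite family of diagonal covariance matrices with the following property for $N_O=1$. If the machine halts, then $E\ge1/100$. Otherwise $E\le1/(100C)$. Hence no algorithm achieves any constant factor.*

The proof is in Appendix E. Each pair of hypotheses in the construction checks that many answers in a projection game agree, in the spirit of Feige's multi-prover test [18]. A reduction can cheat one such check by concentrating its weight on a few questions. We use checks of many different sizes and show that it cannot cheat them all.

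These results also show that very long blocks are necessary. Let $E_{\rm sep}$ be the best exponent when each sample is reduced separately, by its own matrix, with at most $N_O$ rows per sample on average.

**Proposition 6.** *For every $C$ and every computable integer function $b\ge1$ of the input, some family of diagonal covariance matrices with $N_O=1$ satisfies*

$$E>C\max\{E_{\rm sep},E_1,\dots,E_b\}.$$

*The same holds for three trees as in Proposition 4, with $C=1+\gamma$ and a suitable $N_O$.*

To prove this, it suffices to check that the maximum on the right is computable, since it is at most $E$. Each $E_t$ is the maximum of an explicit continuous function over matrices with orthonormal rows, so it is computable.

For separate reductions, the ranks and the functions (1) add over the samples. By Carathéodory's theorem, $E_{\rm sep}$ is a maximum over $\binom M2$ parameters $\lambda_{ij}$, at most $\binom M2+2$ matrices, and their frequencies of use. So it is computable too.

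## VI. Conclusion

Generalized eigenvalues solve the linear dimension reduction problem completely for two Gaussian graphs. For three Gaussian trees the optimal exponent cannot be computed, or even closely approximated. Since the achievable values $E_t$ are computable, the obstruction lies in the converse: no computable sequence of upper bounds converges to $E$ on all inputs.

For bounded spread, a semidefinite program still gives a design within a constant factor of the optimum. We have not optimized $\gamma$. As the spread tends to $1$, the best computable factor lies between $1+\gamma$ and $2$, and its value remains open. Our results concern nonadaptive linear reductions only.

## Appendix A: Proof of Proposition 1

(a) Repeating a reduction on $r$ disjoint blocks multiplies every Chernoff information by $r$. Thus $\liminf_tE_t\ge E_{t_0}$ for each $t_0$, and so $E_t\to E$. The union bound and the Chernoff bound give $P_e(t)\le M^2e^{-tE_t}$.

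Conversely, fix a reduction, and let $p_i,p_j$ be the reduced densities of the pair with least Chernoff information. The error probability is at least the smallest prior times $\int\min(p_i,p_j)$. We may assume $p_i\ne p_j$.

At the optimal $\lambda$, the variable $\ell=\ln(p_i/p_j)$ has mean zero under the density proportional to $p_i^\lambda p_j^{1-\lambda}$. After simultaneous diagonalization, $\ell$ is a sum of at most $Nt$ independent terms. Their variances are uniformly bounded, because the reduced generalized eigenvalues lie between the extreme original ones. Jensen's inequality gives

$$\int\min(p_i,p_j)\ge e^{-CI}\,\mathbb E e^{-|\ell|}\ge e^{-tE_t-O(\sqrt t)}.$$

(b) We have $c(0)=c(1)=0$ and

$$-c''(\lambda)=\tfrac12\|S^{-1/2}(S_1-S_2)S^{-1/2}\|_F^2,\qquad S=(1-\lambda)S_1+\lambda S_2 .$$

So $c(\lambda)$ lies between $b^{-2}$ and $a^{-2}$ times $\frac14\lambda(1-\lambda)\|S_1-S_2\|_F^2$. Maximizing over $\lambda$ gives (2). ∎

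## Appendix B: Proof of Proposition 2

List the generalized eigenvalues of the block as $\nu_1\ge\dots\ge\nu_{Nt}$. They are the original ones, each repeated $t$ times. Those of a reduction of rank $r$, listed in decreasing order, satisfy $\nu_{l+Nt-r}\le\mu_l\le\nu_l$ by interlacing.

Assign to $\mu_l$ the index $l$ if $\mu_l\ge1$, and the index $l+Nt-r$ otherwise. The assigned indices are distinct. The function $\varphi_\lambda$ is nonnegative, nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$, so this assignment does not decrease it. Hence $c(\lambda)$ is at most $t$ times the sum of the $N_O$ largest original values of $\varphi_\lambda$. Keeping the corresponding generalized eigenvectors attains this bound with $t=1$.

For general $M$, it follows that $E\le U$. For the lower bound, take $t=\binom M2$ and reduce each sample optimally for a different pair. ∎

## Appendix C: Proof of Proposition 3

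By the Schur complement, $q_H(X)\ge s$ is equivalent to

$$\begin{pmatrix}\operatorname{tr}(HXH)-s/2&\operatorname{vec}(XH)^T\\ \operatorname{vec}(XH)&X\otimes I+I\otimes X\end{pmatrix}\succeq0 .$$

This is linear in $(X,s)$, so (3) is a semidefinite program. Minimizing over each pair of entries $B_{ab},B_{ba}$ in an eigenbasis of $X$ also shows that

$$q_H(X)=4\min\{\operatorname{tr}(B^TXB):B+B^T=H\}.$$

Let $P$ be any reduction, with $t\times t$ blocks $P_{ab}$. The matrix $X_{ab}=\tau(P_{ab})$ is feasible in (3). Whenever $H=B+B^T$, we have

$$|PHP|^2\le4|PB|^2=4\operatorname{tr}(B^TXB).$$

Hence $|PHP|^2\le q_H(X)$. Inequality (2) with $a=1$ gives $E\le Q/16$.

The reduction in the proposition has rank $\sum_a\lfloor tx_a\rfloor\le N_Ot$. For this reduction,

$$|PHP|^2=\sum_{a,b}\frac{\lfloor t\min(x_a,x_b)\rfloor}{t}H_{ab}^2\ \longrightarrow\ \sum_{a,b}\min(x_a,x_b)H_{ab}^2\ \ge\ \tfrac12q_H(X).$$

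Inequality (2) with $b=\kappa$ completes the proof. ∎

## Appendix D: Proof of Proposition 4

No constant below, including those in $O(\cdot)$, depends on the machine or on $t$. We fix the constants in the order $k,g,K,K',\zeta,\xi,\varepsilon$, and each may depend on the earlier ones. Every bound stated for a nonhalting machine holds for all $t$. The matrices that we construct have algebraic entries and can be computed exactly.

A matrix is *sparse* if its entries are $O(1)$ and each row and column has $O(1)$ nonzero entries. An *involution* is a real symmetric matrix whose square is $I$. For symmetric $Y$, a nearest involution in the norm $|\cdot|$ is $\operatorname{sgn}Y$, with $\operatorname{sgn}0=1$. Equivalently, a nearest projection is the spectral projection of $Y$ for $[1/2,\infty)$.

### A. From games to involutions

Take the game of Fact 1, and write its distribution as the uniform distribution on a list of $\ell$ pairs of questions, with repetitions. Call the $2\ell$ occurrences of questions *ports*. Let $C_x$ be the set of ports carrying question $x$, and discard questions that do not occur.

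For $t\times t$ projections $p_{ua}$, indexed by ports $u$ and answers $1\le a\le k$, define

$$\delta_u^2=\Big|I-\sum_ap_{ua}\Big|^2+\sum_{a\ne b}|p_{ua}p_{ub}|^2,$$

$$\mathcal D=\sum_{(u,u')\text{ listed}}\ \sum_{(a,b)\text{ rejected}}\tau(p_{ua}p_{u'b})+\sum_u\delta_u^2+\sum_x\frac1{\#C_x}\sum_{u,u'\in C_x}\sum_a|p_{ua}-p_{u'a}|^2 .$$

All terms are nonnegative, since $\tau(pq)=|pq|^2$ for projections. If the machine halts, a perfect strategy gives $\mathcal D=0$.

Conversely, we round any $p_{ua}$ to a strategy. Fix a port and omit its index. Let $z=\sum_aa\,p_a$. Assign each eigenspace of $z$ to an element of $\{1,\dots,k\}$ nearest to its eigenvalue. This gives projections $q_a$ with sum $I$, and

$$|(I-q_a)p_a|\le2|(z-aI)p_a|=O(\delta_u).$$

For $b\ne a$ we have $|q_ap_b|\le|(I-q_b)p_b|$. The identity

$$q_a-p_a=q_a\Big(I-\sum_bp_b\Big)+\sum_{b\ne a}q_ap_b-(I-q_a)p_a$$

therefore gives $|q_a-p_a|=O(\delta_u)$.

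For each question $x$, let $q_{xa}$ be the rounded projections of a uniformly random port in $C_x$. The expectation of $\sum_x\sum_{u\in C_x}\sum_a|p_{ua}-q_{xa}|^2$ is $O(\mathcal D)$. Fix a choice that meets this bound. By Cauchy–Schwarz, the strategy $q$ is rejected with probability at most $\mathcal D/\ell+O(\sqrt{\mathcal D/\ell})$. So if the machine does not halt, $\mathcal D/\ell$ is at least a positive constant.

Now write the $n=2k\ell$ projections as $(I+s_u)/2$ with involutions $s_1,\dots,s_n$. Each projection appears in $\mathcal D$ with total coefficient $O(1)$. After division by a constant, $\mathcal D$ therefore becomes $n\theta-V(s)$, where

$$V(s)=\sum_{u\ne v}J_{uv}\tau(s_us_v)+\sum_uh_u\tau(s_u).$$

The coefficients are rational, $J$ is symmetric, $\sum_v|J_{uv}|\le1$, $|h_u|\le1$ and $|\theta|\le1$. For a constant $g>0$, we have shown:

$$\text{halting: }V(s)=n\theta\text{ for some }s;\qquad\text{nonhalting: }V(s)\le n(\theta-g)\text{ for all }s. \tag{4}$$

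Put $\eta=g/8$.

### B. From many involutions to one

Let $G=SL_2(\mathbb F_p)$, and let $g_1,g_2$ be its two elementary matrices with off-diagonal entry $1$. By Selberg's theorem the associated Cayley graphs are expanders [19, Section 4.4]. That is, for every prime $p$ and every real function $f$ on $G$ with mean $\bar f$,

$$\sum_{w\in G}(f(w)-\bar f)^2\le O(1)\sum_{i=1,2}\sum_{w\in G}(f(g_iw)-f(w))^2 . \tag{5}$$

Let $\Omega=\{1,\dots,n\}\times G$ and $m=\#\Omega$. The group acts on each *fiber* $\{u\}\times G$ by left multiplication. Choose $p$ so large that $\#G\ge n/\eta$ and $m^2e^{-\#G/24}<1$.

There is a labeling $\chi:\Omega\to\{\pm1\}$ such that

$$\#\{w\in G:\chi(wx)\ne\chi(wy)\}\ge\#G/12\quad\text{for all }x\ne y\text{ in }\Omega. \tag{6}$$

Indeed, each point lies in at most two of the pairs $\{wx,wy\}$, so at least $\#G/3$ of these pairs are disjoint. By Hoeffding's inequality, random labels fail for a given $x,y$ with probability at most $e^{-\#G/24}$. A union bound gives existence, and exhaustive search finds $\chi$.

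Every permutation is a product of two permutations of order at most two, since each cycle is a product of two reflections. Factor the actions of $g_1$ and $g_2$ in this way within each fiber. This gives four symmetric permutation matrices $R_1,\dots,R_4$. Put $R_5=\operatorname{diag}(\chi)$. For an involution $\sigma$ on $\mathbb R^\Omega\otimes\mathbb R^t$, let

$$r(\sigma)^2=\sum_{j\le5}|[R_j,\sigma]|^2 .$$

Call $\sigma$ *regular* if it is block diagonal, with the same $t\times t$ involution $s_u$ at every point of fiber $u$. A regular $\sigma$ has $r(\sigma)=0$.

We claim that every involution $\sigma$ is within $O(r(\sigma))$ of a regular one. Let $\bar\sigma_{xy}$ be the average of the blocks $\sigma_{wx,wy}$ over $w\in G$. Each orbit on $\Omega\times\Omega$ is a copy of $G$. Applying (5) entrywise on each orbit, and using $|[RR',\sigma]|\le|[R,\sigma]|+|[R',\sigma]|$ for orthogonal $R,R'$, gives $|\sigma-\bar\sigma|=O(r(\sigma))$. By (6),

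$$\tfrac13\sum_{x\ne y}|\bar\sigma_{xy}|^2\le|[R_5,\bar\sigma]|^2=O(r(\sigma)^2).$$

So $\sigma$ is within $O(r(\sigma))$ of the block-diagonal part $Y$ of $\bar\sigma$. The involution $\operatorname{sgn}Y$ is regular and is at least as close to $Y$ as $\sigma$ is. This proves the claim.

For each $u<v$, choose $\lfloor|J_{uv}|\,\#G\rfloor$ edges between fibers $u$ and $v$. Since $\sum_v|J_{uv}|\le1$, all these edges can be chosen disjoint. Let $B_6$ be the adjacency matrix of those with $J_{uv}>0$, and $B_7$ that of those with $J_{uv}<0$, both with weights $1/\sqrt2$. Put $B_j=KR_j$ for $j\le5$, where $K\ge1$. Let $L_0$ be diagonal with entry $h_u$ on fiber $u$. Define

$$F(\sigma)=\langle L_0,\sigma\rangle-\sum_{j\le6}|[B_j,\sigma]|^2-|\{B_7,\sigma\}|^2 .$$

For regular $\sigma$, an edge between fibers $u$ and $v$ contributes $-2+2\operatorname{sgn}(J_{uv})\tau(s_us_v)$. Let $c$ be twice the number of edges, so that $c\le m$. Then

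$$\big|F(\sigma)+c-\#G\cdot V(s)\big|\le n^2\le\eta m .$$

The terms of $F$ other than $-K^2r(\sigma)^2$ are $O(\sqrt m)$-Lipschitz on involutions, with a constant independent of $K$. By the claim, every $\sigma$ has a regular $\sigma'$ such that

$$F(\sigma)\le F(\sigma')+O(\sqrt m)\,r(\sigma)-K^2r(\sigma)^2\le F(\sigma')+\eta m,$$

provided that the constant $K$ is large. With $\alpha_1=m(\theta-\eta)-c$, (4) becomes:

$$\text{halting: }F(\sigma)\ge\alpha_1\text{ for some }\sigma;\qquad\text{nonhalting: }F(\sigma)\le\alpha_1-5\eta m\text{ for all }\sigma. \tag{7}$$

### C. From seven terms to one commutator

Let

$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad v=(6^{-1/2},\dots,6^{-1/2},1)^T\in\mathbb R^7,\quad \mathcal O=I-vv^T .$$

The matrix $\mathcal O$ is an involution. Its first row and column have no zero entry, and $\mathcal O_{77}=0$. On $\mathbb R^2\otimes\mathbb R^7$, the involutions $T=X\otimes\mathcal O$ and $\tilde Z=Z\otimes I_7$ anticommute.

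Partition the fourteen coordinates $(\pm,j)$ into *levels*. Each coordinate with $j\le6$ is a level by itself, and $(+,7),(-,7)$ together form one level. In this subsection, "block diagonal" refers to this partition. Since $\mathcal O_{77}=0$, all diagonal blocks of $T$ vanish.

The only block-diagonal $14\times14$ matrices that anticommute with $T$ are the multiples of $\tilde Z$. To see this, write such a matrix as

$$\begin{pmatrix}D_+&a\,e_7e_7^T\\ b\,e_7e_7^T&D_-\end{pmatrix}$$

with $D_\pm$ diagonal. Anticommutation gives

$$b\,\mathcal Oe_7e_7^T+a\,e_7e_7^T\mathcal O=0,\qquad D_+\mathcal O+\mathcal OD_-=0 .$$

Entries $(1,7)$ and $(7,1)$ of the first equation give $a=b=0$. The first row and column of the second show that $D_+=-D_-$ is scalar.

Now let $S$ be an involution on $\mathbb R^{14}\otimes\mathbb R^\Omega\otimes\mathbb R^t$, and let $T$ act on the first factor. Write

$$S=T/\sqrt2+D+R,$$

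where $D$ is the block-diagonal part of $S$. Then $\|D\|\le1$, and $R$ has zero diagonal blocks. We claim that some involution $\sigma$ satisfies

$$|D-\tilde Z\otimes\sigma/\sqrt2|=O(|R|). \tag{8}$$

Since $S^2=I$ and $\|S-R\|\le2$, we have $|(S-R)^2-I|\le3|R|$. The block-diagonal part of $(S-R)^2-I$ is $D^2-I/2$, and the remaining part is $\{T,D\}/\sqrt2$. So both have norm at most $3|R|$.

The map $D\mapsto\{T,D\}$ is a fixed linear map on block-diagonal $14\times14$ matrices, tensored with an identity. Its least nonzero singular value is thus an absolute constant, and its kernel consists of the matrices $\tilde Z\otimes Y$. Projecting $D$ onto this kernel gives a symmetric contraction $Y$ with $|D-\tilde Z\otimes Y|=O(|R|)$. Hence $|Y^2-I/2|=O(|R|)$. For real $y$ we have $|y-\operatorname{sgn}(y)/\sqrt2|\le\sqrt2\,|y^2-1/2|$. So $\sigma=\operatorname{sgn}Y$ satisfies (8).

For a constant $K'>2K$, define

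$$\Gamma=\sum_{j\le6}Z\otimes e_je_j^T\otimes(jK'I+B_j)+X\otimes e_7e_7^T\otimes B_7,\qquad L_1=\tfrac{\sqrt2}{14}\tilde Z\otimes L_0,$$

$$F'(S)=\langle L_1,S\rangle-\big|[\Gamma,\,S-T/\sqrt2]\big|^2 .$$

For every involution $\sigma$, the matrix $S_\sigma=(T+\tilde Z\otimes\sigma)/\sqrt2$ is an involution with trace zero. The identities

$$[Z\otimes B,Z\otimes\sigma]=I\otimes[B,\sigma],\qquad[X\otimes B,Z\otimes\sigma]=XZ\otimes\{B,\sigma\}$$

give $F'(S_\sigma)=F(\sigma)$.

For general $S$, write $\Gamma=\Gamma_0+K'\Lambda$. Here $\Gamma_0$ is block diagonal with $\|\Gamma_0\|\le K$, and $\Lambda$ acts on the thirteen levels as the distinct integers $-6,\dots,6$. Therefore

$$F'(S)=\langle L_1,D\rangle-|[\Gamma_0,D]|^2-|[\Gamma,R]|^2,\qquad|[\Gamma,R]|\ge(K'-2K)|R| .$$

The first two terms are $O(\sqrt m)$-Lipschitz on contractions $D$, with a constant independent of $K'$. With $\sigma$ from (8) and $K'$ large,

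$$F'(S)\le F(\sigma)+O(\sqrt m)|R|-(K'-2K)^2|R|^2\le F(\sigma)+\eta m .$$

Finally, put $S=2P-I$. Using $|[\Gamma,P]|^2=2\langle\Gamma^2,P\rangle-2|P\Gamma P|^2$, we get $F'(S)=8\Phi(P)-\frac12|[\Gamma,T]|^2$, where

$$\Phi(P)=|P\Gamma P|^2+\langle L,P\rangle,\qquad L=\tfrac14L_1-\Gamma^2+\tfrac1{2\sqrt2}[\Gamma,[\Gamma,T]] .$$

Both $\Gamma$ and $L$ are symmetric and sparse. Let $\alpha_2=\frac18(\alpha_1+\frac12|[\Gamma,T]|^2)$, which is $O(m)$. By (7):

$$\begin{aligned}&\text{halting: }\Phi(P)\ge\alpha_2\text{ for some projection }P\text{ with }\tau(P)=7m;\\&\text{nonhalting: }\Phi(P)\le\alpha_2-\eta m/2\text{ for all projections }P.\end{aligned} \tag{9}$$

For each $j\le6$, rotate the factor $\mathbb R^2$ so that $Z$ becomes $X$. This preserves (9) and sparsity. Each $B_j$ has at most one nonzero entry per row. So in the new basis $\Gamma=\Gamma_1+\Gamma_2$, where

$$\Gamma_1=\sum_{j\le6}X\otimes e_je_j^T\otimes jK'I,\qquad\Gamma_2=\sum_{j\le7}X\otimes e_je_j^T\otimes B_j$$

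are weighted adjacency matrices of matchings on a set $\mathcal U$ of $14m$ nodes.

### D. Three forests

Choose a constant $\zeta$ larger than every absolute row sum of $L$, and so large that $\alpha=\alpha_2+7m\zeta\ge m$. Then $L+\zeta I=2BB^T$, where the sparse matrix $B$ has the following columns:

- $\sqrt{|L_{xy}|/2}\,(e_x+\operatorname{sgn}(L_{xy})e_y)$ for each $x<y$ with $L_{xy}\ne0$;
- $\sqrt{(\zeta+L_{xx}-\sum_{y\ne x}|L_{xy}|)/2}\;e_x$ for each $x$.

Add two new nodes $w,w'$ for each column. Let $W$ be the set of new nodes and $\Pi$ the projection onto their coordinates. Let $\Xi$ be the adjacency matrix of the matching formed by the edges $ww'$, so that $\Xi^2=\Pi$. Set

$$N=14m+\#W,\qquad N_O=7m+\#W,\qquad\rho=\sqrt{\alpha/\#W}.$$

Then $N=O(m)$, and $\rho$ lies between two positive constants. Attach each column of $B$ to its node $w$, and put

$$H=\begin{pmatrix}\Gamma&B\\B^T&0\end{pmatrix},$$

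with zero rows and columns at the nodes $w'$.

Split $H=H_1-H_2$ as follows. The matrix $H_1$ contains $\Gamma_1$ and the first edge of each column of $B$. The matrix $-H_2$ contains $\Gamma_2$ and the second edge of each column, if there is one. Put $H_3=H_1+\rho\,\Xi$. Each of these three graphs arises from a matching by adding leaves and isolated nodes. So each $H_i$ is a sparse weighted adjacency matrix of a forest. Define

$$\Psi(P)=\min_{i<j}|P(H_i-H_j)P|^2 .$$

For $P=P'\oplus\Pi$, with $P'$ a projection on $\mathbb R^{\mathcal U}\otimes\mathbb R^t$, the pair $(1,2)$ contributes

$$|PHP|^2=|P'\Gamma P'|^2+2|P'B|^2=\Phi(P')+\zeta\tau(P'). \tag{10}$$

The pair $(1,3)$ contributes $\rho^2\#W=\alpha$, and the pair $(2,3)$ contributes the sum of these two values. If the machine halts, (9) thus gives a projection with $\tau(P)=N_O$ and $\Psi(P)\ge\alpha$.

Suppose that the machine does not halt, and that some projection has $\tau(P)\le N_O$ and $\Psi(P)>\alpha-\xi m$. The pair $(1,3)$ gives

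$$\alpha-\xi m\le\rho^2|P\,\Xi|^2=\rho^2|P\Pi|^2=\alpha-\rho^2|(I-P)\Pi|^2 .$$

So $P$ is within $2|(I-P)\Pi|=O(\sqrt{\xi m})$ of $(I-\Pi)P(I-\Pi)+\Pi$. A nearest projection to the latter matrix has the form $\tilde P=P'\oplus\Pi$. Hence $|P-\tilde P|=O(\sqrt{\xi m})$.

Both $\tau(P)$ and $|PHP|^2$ are $O(\sqrt m)$-Lipschitz on projections. In particular, $\tau(P')\le7m+O(\sqrt\xi\,m)$. By (9) and (10),

$$\Psi(P)\le|PHP|^2\le\alpha-\eta m/2+O(\sqrt\xi\,m).$$

For a small constant $\xi\in(0,1)$, this is a contradiction. Among projections with $\tau(P)\le N_O$, we therefore have:

$$\text{halting: }\Psi(P)\ge\alpha\text{ for some }P;\qquad\text{nonhalting: }\Psi(P)\le\alpha-\xi m\text{ for all }P. \tag{11}$$

### E. Three trees

In each forest, choose one node from each component and join the chosen nodes in a path. This gives three trees whose degrees are bounded by a constant $\Delta$.

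Let $\varepsilon>0$ be a small rational. Give each edge $xy$ of tree $i$ a weight that is a nonzero integer multiple of $\varepsilon^2$ and lies within $2\varepsilon^2$ of $\varepsilon(H_i)_{xy}$. These weights are $O(\varepsilon)$, so they belong to a finite set $\mathcal W$ that depends only on $\varepsilon$.

Let $\Sigma_i$ be the covariance matrix of the resulting normalized tree. Paths with at least two edges contribute $\sum_{l\ge2}(O(\varepsilon))^l=O(\varepsilon^2)$ to each absolute row sum of $\Sigma_i$. Hence

$$\|\Sigma_i-I-\varepsilon H_i\|=O(\varepsilon^2).$$

The spread is $1+O(\varepsilon)$. By (2), uniformly in $t$ and in the reduction,

$$\frac1t\min_{i<j}CI\big(A\Sigma_iA^T\|A\Sigma_jA^T\big)=\frac{\varepsilon^2}{16}\big(\Psi(P)+O(\varepsilon m)\big).$$

Choose $\varepsilon$ so that the spread is at most $\kappa$ and the term $O(\varepsilon m)$ is at most $\xi m/4$ in absolute value. Take a rational $e$ with

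$$\alpha-\xi m/2\le16e/\varepsilon^2\le\alpha-\xi m/4 .$$

By (11), $E\ge e$ if the machine halts, and $E\le e-\varepsilon^2\xi m/64$ otherwise. Since $e=O(\varepsilon^2m)$, the latter bound is at most $(1-\gamma)e$ for a constant $\gamma>0$ independent of $\varepsilon$.

An algorithm achieving factor $1+\gamma$ would separate the two cases, because $1/(1+\gamma)>1-\gamma$. It would therefore decide the halting problem. ∎

## Appendix E: Proof of Proposition 5

### A. The hypotheses

Fix an integer $T\ge500C$. Put $b_0=1$, and for $1\le j\le T$ put

$$d_j=Tb_{j-1}^2,\qquad b_j=Td_j .$$

Take the projection game of Fact 2 with $\delta=1/(Tb_T^2)$. Let $\mu$ be the marginal distribution of the question $x$, and discard questions of probability zero. The Gaussian coordinates are the pairs $(x,a)$.

A *check* consists of

- a size $d\in\{d_1,\dots,d_T\}$;
- a question $y$ and questions $x_1,\dots,x_d$, not necessarily distinct, such that each $(x_i,y)$ has positive probability; and
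- a function $f$ from answers to $\{\pm1\}$.

Set $f(\pi_{xy}(a))=0$ where $\pi_{xy}(a)$ is undefined. Number the checks $l=1,2,\dots$. Check $l$ gives two hypotheses $(l,\pm)$. Under them the coordinates are independent, and $(x,a)$ has variance

$$4^l\Big[\mu(x)+\frac1d\sum_{i:\,x_i=x}\Big(1\pm\tfrac12f(\pi_{xy}(a))\Big)\Big].$$

Adding rows cannot decrease Chernoff information, so we may assume that the reduction $A$ has exactly $t$ independent rows. Let $A_{xa}$ be its $t\times t$ block at coordinate $(x,a)$, and put

$$G_{xa}=A_{xa}A_{xa}^T,\qquad S_x=\sum_aG_{xa},\qquad F_x=\sum_af(\pi_{xy}(a))G_{xa}.$$

In place of orthonormal rows, we use the normalization $\sum_x\mu(x)S_x=I$. It is obtained by multiplying $A$ on the left by an invertible matrix. The reduced covariance matrices are then

$$4^l\big(I+\bar S\pm\tfrac12\bar F\big),\qquad\bar S=\frac1d\sum_iS_{x_i},\quad\bar F=\frac1d\sum_iF_{x_i}. \tag{12}$$

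### B. The halting case

Let $p_{xa},q_{yb}$ be a perfect projective strategy, and take $A_{xa}=p_{xa}$. Then $S_x=I$. Perfection means that $p_{xa}q_{yb}=0$ unless $b=\pi_{xy}(a)$. So every $F_{x_i}$ equals the same involution $F=\sum_bf(b)q_{yb}$.

The matrices (12) become $4^l(2I\pm F/2)$. By (2) with $b=5/2$, the two hypotheses of one check have Chernoff information at least $t/100$.

For hypotheses from different checks, suitably ordered, every generalized eigenvalue is at least $4\cdot\frac32/\frac52=\frac{12}5$. Their Chernoff information is at least $t\,\varphi_{1/2}(12/5)>t/100$. Hence $E\ge1/100$.

### C. The nonhalting case

Fix any $t$ and $A$. For a check, put $R=(I+\bar S)^{-1/2}$ and $Y=R\bar FR$. Since $-\bar S\preceq\bar F\preceq\bar S$, we have $\|Y\|\le1$. The two matrices (12) are simultaneously congruent to $I\pm Y/2$. By (2), their Chernoff information is at most $t|Y|^2/4$. It suffices to find a check with $|Y|^2\le20/T$.

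We have $\sum_x\mu(x)\tau(S_x)=1$, and the intervals $(b_{j-1},b_j]$ are disjoint. So some $j$ satisfies

$$\sum_x\mu(x)\,\tau(S_x\Pi_x^{\rm mid})\le1/T, \tag{13}$$

where $\Pi_x^{\rm lo},\Pi_x^{\rm mid},\Pi_x^{\rm hi}$ are the spectral projections of $S_x$ for $[0,b_{j-1}]$, $(b_{j-1},b_j]$ and $(b_j,\infty)$.

Choose a random check of size $d=d_j$ as follows. Draw $y$ from its marginal distribution, draw $x_1,\dots,x_d$ independently given $y$, and draw $f$ uniformly. Each $x_i$ then has distribution $\mu$.

Since $-S_x\preceq F_x\preceq S_x$, we can write $F_x=S_x^{1/2}D_xS_x^{1/2}$ with $\|D_x\|\le1$. Then

$$Y=VDV^T,\qquad V=d^{-1/2}R\,\big[S_{x_1}^{1/2},\dots,S_{x_d}^{1/2}\big],\qquad D=\bigoplus_iD_{x_i}.$$

The matrix $V$ is a contraction, because $VV^T=R\bar SR\preceq I$. Multiplying its blocks on the right by the three spectral projections splits it into contractions $V^{\rm lo}+V^{\rm mid}+V^{\rm hi}$. These are orthogonal for $\langle\cdot,\cdot\rangle$. With $Y^{\rm lo}=V^{\rm lo}D(V^{\rm lo})^T$, we have $|Y-Y^{\rm lo}|\le2|V-V^{\rm lo}|$, and therefore

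$$|Y|^2\le2|Y^{\rm lo}|^2+8|V^{\rm mid}|^2+8|V^{\rm hi}|^2 . \tag{14}$$

*Middle part.* Since $\|R\|\le1$, (13) gives $\mathbb E|V^{\rm mid}|^2\le1/T$.

*High part.* The squared Frobenius norm of a contraction is at most its rank. By Markov's inequality,

$$\mathbb E|V^{\rm hi}|^2\le d\sum_x\mu(x)\tau(\Pi_x^{\rm hi})\le d_j/b_j=1/T .$$

*Low part.* Put $m_{xa}=\Pi_x^{\rm lo}G_{xa}\Pi_x^{\rm lo}/b_{j-1}$, so that $\sum_am_{xa}\preceq I$. Since $\|R\|\le1$,

$$|Y^{\rm lo}|^2\le b_{j-1}^2\Big|\frac1d\sum_i\sum_af(\pi_{x_iy}(a))\,m_{x_ia}\Big|^2 .$$

Expand the square as a double sum over $i,i'$. The terms with $i=i'$ contribute at most $1/d$ in total. For $i\ne i'$, the expected inner product of the two summands is

$$\mathbb E_{x,y}\sum_{a,b:\ \pi_{xy}(a)=b}\tau(m_{xa}m_{yb}),\qquad\text{where}\quad m_{yb}=\mathbb E_{x'\mid y}\sum_{a':\ \pi_{x'y}(a')=b}m_{x'a'} .$$

We also have $\sum_bm_{yb}\preceq I$. Complete both families to a matrix strategy by adding the missing positive semidefinite part to one answer. This can only increase the displayed expression, which then equals the acceptance probability. By Fact 2 it is at most $\delta$. Thus

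$$\mathbb E|Y^{\rm lo}|^2\le b_{j-1}^2(1/d_j+\delta)\le2/T .$$

Now (14) gives $\mathbb E|Y|^2\le20/T$. So for every $t$ and every reduction, some pair of hypotheses has Chernoff information at most $5t/T$. Hence $E\le5/T\le1/(100C)$. ∎
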